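# Towards Understanding the Generalization Bias of Stacked Convolutions: Each Layer Doubles the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receptive field can be built from one wide filter or from a stack of narrow ones. We ask whether gradient descent gives the two the same generalization bias. On the one-pixel task of Wu, Póczos and Singh with $d$ positions, one filter of size $L+1$ learns from $O(d/L)$ samples under their extreme hinge loss. We show that $L$ filters of size two need $2^{L+o(L)}d$ samples to reach any fixed error below $1/4$. Below this threshold the initialization acts as a fair coin: either every layer learns to average, or every layer learns to take differences and the classifier is at chance. The proof solves the training dynamics in the limit of large depth, where the filters follow Kepler's equation. The failure persists under the normal hinge loss with small initialization: with limiting probability at least one half, the stack does no better than a single layer classifier.

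## 1 Introduction

Wu et al. (2019) showed that a convolution can improve generalization without changing the class of functions. Their main example is **Task-Cls**: the input is $\pm e_l\in\mathbb R^d$ with $l$ uniform, and the label is the sign. A single layer classifier (**Model-1-Layer**) learns only the positions it has seen. With one jointly trained filter of size $k$ (**Model-Conv-$k$**), each sample also labels its neighbors, which saves a factor of about $2k-1$ in samples.

That saving looks like a property of the receptive field. To test this, we consider **Model-Stack-$L$**: $L$ linear single-channel convolutions of size two, followed by an output layer. It has the receptive field of Model-Conv-$(L+1)$, and all three models represent the same functions. The table compares them with $n=\rho d$ samples under the extreme hinge loss. The first two rows follow from Wu et al.

| Model | Error as $d\to\infty$ | Samples for a fixed error below $1/4$ |
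|---|---|---|
| 1-Layer | $\frac12e^{-\rho}$ | $\Theta(d)$ |
| Conv-$(L+1)$ | at most $\frac12e^{-(2L+1)\rho}$ | $O(d/L)$ |
| Stack-$L$ | $\frac14+\frac14e^{-(2L+1)\rho}+o_L(1)$ if $\rho\le(2-\varepsilon)^L$ | $2^{L+o(L)}d$ |

Our contributions are the following. (i) We find the limiting probability of each outcome of training, with all layers trained jointly, and a sharp exponential threshold for it. (ii) We derive the resulting generalization error. (iii) We show that two filters already turn an exponential learning curve into one no faster than $1/\rho$. (iv) We prove that the advantage of convolution is also lost under the normal hinge loss. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Learning with a Stack

Convolutions have stride one and zero padding. The filters $w_1,\dots,w_L\in\mathbb R^2$ compose to $v=w_1*\cdots*w_L\in\mathbb R^{L+1}$. With output layer $u\in\mathbb R^d$, the margin at position $l$ is
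$$\beta_l=\sum_{q=0}^Lv_qu_{l-q},$$
where out-of-range terms are zero. The generalization error is the fraction of negative margins plus half the fraction of zero margins.

We initialize the filters independently and uniformly on the unit circle, and draw $u\sim\mathcal N(0,I/d)$. We train by gradient flow on $n=\lceil\rho d\rceil$ independent samples. The limit $d\to\infty$ is always taken before $L\to\infty$, and $\rho>0$ may depend on $L$. Statements about a limit in $d$ apply to every limit point.

Let $N_l$ count the samples at position $l$. Let $A_N\in\mathbb R^{d\times(L+1)}$ have entries $N_{l+q}$, and put $M=A_N/\sqrt n$. The *extreme hinge loss* (X-hinge) of Wu et al. is minus the mean training margin. It is a positive multiple of $-f$, where $f=u^TMv$. As in their analysis, the weights diverge and we evaluate their limit direction.

### 2.2 An Alternative Form for Stacks

By the law of large numbers, $M^TM\to T_\rho=I+\rho\mathbf 1\mathbf 1^T$ in probability. Write a filter of norm $r$ as
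$$w_j=\tfrac r{\sqrt2}\big[\cos\phi_j\,(1,1)+\sin\phi_j\,(1,-1)\big],\qquad\alpha_j=\cos2\phi_j .$$
Thus $\alpha_j=1$ is an averaging filter and $\alpha_j=-1$ is a differencing filter. Let $v(\phi)$ be the composite filter at $r=1$.

Let $\nu$ be the law of $x=\cos\theta$ for $\theta$ uniform on $[0,\pi]$, and put $\mu=\nu+\rho\delta_1$. The map $v\mapsto\sum_qv_qe^{i(L/2-q)\theta}$ is an isometry from the form $T_\rho$ into $L^2(\mu)$ with its real inner product. It sends $v(\phi)$ to
$$V(x)=\prod_jW(\phi_j,x),\qquad W(\phi,x)=\sqrt{1+x}\cos\phi+i\sqrt{1-x}\sin\phi .$$
Writing $\bar\alpha$ for the mean of the $\alpha_j$, the AM–GM inequality gives
$$F(\phi):=v(\phi)^TT_\rho v(\phi)=\int\prod_j(1+\alpha_jx)\,d\mu\le\int(1+\bar\alpha x)^Ld\mu.\tag1$$
The atom at $x=1$ carries the spatial structure of the task, and $\nu$ is sampling noise.

## 3 Theoretical Analysis

### 3.1 The Dynamics under X-Hinge

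The part of $u$ orthogonal to the range of $M$ never moves, so we drop it. The squared norm of every layer has derivative $2f$, so the filters keep a common norm $r$. Since $f$ is non-decreasing, $r\to\infty$ once $f>0$. From then on we use the time $s=\log r$. Put
$$\hat u=u/|u|,\qquad\gamma=\hat u^TMv(\phi),\qquad\Gamma=\log\gamma,\qquad\kappa=r^2/|u|^2 .$$
The flow becomes
$$\phi'=\nabla_\phi\Gamma,\qquad\hat u'=\kappa\big(Mv(\phi)/\gamma-\hat u\big),\qquad\kappa'=2\kappa(1-\kappa).\tag2$$
If $\psi$ is the angle between $\hat u$ and $Mv(\phi)$, then
$$\gamma=|Mv(\phi)|\cos\psi,\qquad\Gamma'=|\phi'|^2+\kappa\tan^2\psi.\tag3$$

As $d\to\infty$, the retained part of $u(0)$ tends to zero. Training therefore converges, on compact time intervals, to the *limit flow* with $M^TM=T_\rho$ and $u(0)=0$. For the limit flow we regard $u$ as an element of $L^2(\mu)$ and replace $Mv(\phi)$ by $V$. It has $\kappa\ge1$, $\psi(0^+)=0$, and $f>0$ at all positive times.

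### 3.2 An Asymptotic Analysis

**Lemma 1.** Fix $L\ge2$ and $\rho>0$. With probability tending to one as $d\to\infty$, every layer converges in direction, $\hat u$ aligns with $Mv$, and the limit of $(\alpha_j)$ is within $o(1)$ of $(1,\dots,1)$ or of $(-1,\dots,-1)$.

We call these two outcomes Avg and Diff.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. As $d\to\infty$ and then $L\to\infty$,
$$\Pr(\mathrm{Diff})\to\begin{cases}1/2&\text{if }\rho\le(2-\varepsilon)^L,\\0&\text{if }\rho\ge(2+\varepsilon)^L.\end{cases}$$
In the first case, with probability tending to one, Diff occurs exactly when $\bar\alpha<0$ at initialization.

Here is the intuition. For one wide filter the noise term $|v|^2$ is constant on the unit sphere, so any amount of signal selects the filter. For a stack the noise term has its own maxima. Moreover, a random stack has power $V(1)^2=2^{-L+o(L)}$ at the frequency of the signal, while $|V(0)|^2=1$.

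The work lies in showing that the signal cannot catch up later. We prove that the angles follow Kepler's equation
$$2\phi_j+\xi\sin2\phi_j=2\phi_j^0,\tag4$$
where $\phi^0$ is the initialization and $\xi$ is the location of the peak of $|V|$. As $\xi$ decreases to $-1$, the signal weakens and $\gamma^{2/L}$ rises to $e/2$. By (1), the barrier at $\bar\alpha=-1/3$ has height at most $4/3$ on the same scale. Since $e/2>4/3$, training cannot return.

### 3.3 Interpreting the Result with Task-Cls

Differencing filters produce alternating predictions.

**Lemma 3.** Let $\Lambda$ be a sequence on $\mathbb Z$ with $m$ nonzero entries. Convolve it with $t$ filters, each having two nonzero taps of opposite signs. Put $\Omega=\operatorname{supp}\Lambda+\{0,\dots,t\}$. The result has at least $(|\Omega|-m)/2$ strictly negative entries and at least that many strictly positive entries.

**Theorem 4.** Up to terms that vanish in probability as $d\to\infty$, the error on Avg is $\frac12e^{-(2L+1)\rho}$. On Diff it is at least $\frac12e^{-\rho}$, and it is within $C\min\{\rho,(\rho\sqrt L)^{-1/2}\}$ of $\frac12$ for an absolute constant $C$. Consequently, as $L\to\infty$, the expected error is
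$$\begin{cases}\frac14+\frac14e^{-(2L+1)\rho}+o(1)&\text{if }\rho\le(2-\varepsilon)^L,\\o(1)&\text{if }\rho\ge(2+\varepsilon)^L.\end{cases}$$

The failure begins with the second filter.

**Proposition 5.** For $L=2$ and every $\rho>0$,
$$\liminf_{d\to\infty}\Pr(\mathrm{Diff})\ge\frac1{\pi^2}\arccos^2\frac{2\rho}{2\rho+1}.$$

For large $\rho$, two filters of size two thus have error at least $(1+o(1))/(2\pi^2\rho)$. One filter of size three has error at most $\frac12e^{-5\rho}$.

## 4 The Normal Hinge Loss

X-hinge need not fit the training set, which is why its threshold can exceed $d$. The loss $(1-\beta_l)_+$ does force the network to fit. The next result shows that fitting does not restore the advantage of convolution.

**Theorem 6.** Fix $\tau,\varepsilon\in(0,1)$ and let $0<\rho\le L/2$. Keep one sample from each observed position, and multiply the initial weights by $b>0$. Run subgradient flow on the mean hinge loss until it equals $\tau$. Then
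$$\liminf_{L\to\infty}\,\liminf_{d\to\infty}\,\liminf_{b\to0}\ \Pr\big(\text{training stops, with error at least }\tfrac12e^{-\rho}-\varepsilon\big)\ge\tfrac12 .$$

The quantity $\frac12e^{-\rho}$ is the error of Model-1-Layer. The filters are chosen before any margin reaches one, while the two losses agree. An approximate reflection symmetry of the training set then holds them in place.

## 5 Related Work

The task, X-hinge and the analysis of one filter are due to Wu et al. (2019). Gunasekar et al. (2018) characterize limit directions of deep networks with full-width filters, and Jagadeesan et al. (2022) study the regularizer induced by shorter filters in two layers. Kohn et al. (2022) show that linear convolutional networks can have non-global minima and favor repeated filters. Lemma 1 is an instance of that phenomenon. Achour et al. (2025) and Diederen et al. (2026) study the geometry and convergence of gradient flow for such networks. To our knowledge, none of these works gives the probability of a basin or its dependence on the sample size.

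Nichani et al. (2020) show that depth can raise the test risk, with a theory for infinitely many channels, where the kernel is fixed during training. Xiao et al. (2018) and Pinson et al. (2023) describe frequency selection at initialization and during training. Shamir (2019) uses the smallness of random products to prove an exponential lower bound on training time. Our bound concerns samples and holds for unlimited training. The quadrant argument in Proposition 5 resembles the one of Brutzkus and Globerson (2017) for overlapping ReLU filters.

We also borrow monotonicity of the normalized margin (Lyu and Li, 2020), the reduction to a linear loss at small initialization (Maennel et al., 2018), and the passage to a limit in an energy inequality (Sandier and Serfaty, 2004).

## 6 Conclusion

On Task-Cls, the sample saving of a convolution depends on how its receptive field is built. Our results concern gradient flow with one channel, filters of size two, and $d\to\infty$ first. Three questions remain open: (i) the threshold for larger filters, (ii) the number of channels needed to remove it, and (iii) whether Theorem 6 holds at training loss zero.

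## A Proof of Lemma 1

By convergence to the limit flow, $f$ becomes positive with probability tending to one. Then $\kappa\to1$, so (2) is gradient ascent of an analytic function on a compact superlevel set, in uniformly equivalent metrics. The Łojasiewicz inequality gives convergence to a critical point, where $\psi=0$.

If the Hessian of $\Gamma$ at a critical point has a positive eigenvalue, so does the linearization of (2) at $\kappa=1$. By the center-stable manifold theorem, the states converging to such points form a null set (see Lee et al., 2019). The original flow preserves null sets, its orbits are equivariant under scaling, and $(\phi,u/r)$ initially has a density. Almost surely, therefore, the limit $\phi$ is a critical point of $|Mv(\phi)|^2$ with negative semidefinite Hessian. This function tends to $F$ in $C^2$, so by compactness it suffices to classify such points of $F$.

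In each $\phi_j$, $F$ has the form $A+B\cos2\phi_j$. Hence $\alpha_j$ maximizes $F$ with the other coordinates fixed. For $j\ne k$, the changes in $F$ caused by setting $\alpha_j:=\alpha_k$ and by setting $\alpha_k:=\alpha_j$ sum to
$$(\alpha_j-\alpha_k)^2\int x^2\prod_{j'\ne j,k}(1+\alpha_{j'}x)\,d\mu .$$
The sum is non-positive and the integral is positive, so all $\alpha_j$ are equal. If their value lay in $(-1,1)$, criticality would force $B=0$. The Hessian would then have zero diagonal and nonzero off-diagonal entries, and would be indefinite. ∎

## B Proof of Theorem 2

Write $\langle\cdot\rangle$ for the average over layers and $\|\cdot\|$ for the root mean square. Distances between angles are taken modulo $\pi$. For uniform $\phi$, the Fourier series of $\log(1+\cos2\phi)$ gives
$$\mathbb E\log(1+\alpha)=-\log2,\qquad\mathbb E\,\alpha\log(1+\alpha)=1.\tag5$$
Take the initial angles for all $L$ from one i.i.d. sequence. Almost surely their empirical law tends to the uniform law and $\langle\log(1+\alpha^0)\rangle\to-\log2$. Fix such a sequence.

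### B.1 A dominant signal stays dominant

**Lemma 7.** Fix $\vartheta>0$. For large $L$ and any $\rho$, every solution of (2) with $M^TM=T_\rho$ that starts with $\Gamma\ge(|\bar\alpha|/2+\vartheta)L$ reaches $\gamma^2>2^L$.

*Proof.* Put $Z=\max_{j,x}\prod_{k\ne j}|W(\phi_k,x)|$, so that $|V|,|\partial_jV|\le\sqrt2Z$. Let $p=\rho\hat u(1)V(1)/\gamma$ and $y=\sqrt\rho\,|\hat u(1)|\le1$. Separating the atom in (2) gives
$$p=1+O(Z/\gamma),\qquad\phi_j'=-p\tan\phi_j+O(Z/\gamma),\qquad(y^2)'=2\kappa(p-y^2).$$
Mark starting values by $\circ$. From $1+t\le e^t$ we get $Z^\circ/\gamma^\circ\le Ce^{-\vartheta L}$, and in particular $V^\circ(1)\ne0$.

Let $t_j=\max(|\tan\phi_j^\circ|,1/L)$. If $|\tan\phi_j|\le t_j$, then
$$\frac{|W(\phi_j,x)|^2}{W(\phi_j,1)^2}=\frac{1+x}2+\frac{1-x}2\tan^2\phi_j\le\frac{1+\alpha_j^\circ x+2L^{-2}}{1+\alpha_j^\circ},$$
and $W(\phi_j,1)^{-2}\le2/(1+\alpha_j^\circ)$. If this holds for all $j$, then
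$$Z/|V(1)|\le Ce^{L|\bar\alpha^\circ|/2}/|V^\circ(1)|.$$

While $Z/\gamma\le e^{-\vartheta L/2}$, each $|\tan\phi_j|$ decreases whenever it is at least $1/L$, and $y\ge y^\circ/2$. Hence $\gamma/|V(1)|=\sqrt\rho\,y/p$ stays above a constant times its starting value. Together these bounds give $Z/\gamma\le Ce^{-\vartheta L}$, so the condition holds forever. Eventually all $|\tan\phi_j|\le1/L$. Then $2^{L-1}\le V(1)^2\le2Z^2\le Ce^{-2\vartheta L}\gamma^2$. ∎

### B.2 Estimates near the Kepler curve

In Sections B.2–B.4 assume $\rho\le(2-\varepsilon)^L$. Define the concave function $g(x)=\frac12\langle\log(1+\alpha x)\rangle$, so that $|V|=e^{Lg}$. Let $x_*$ be its maximizer, $h=g(x_*)$ and $K=-g''(x_*)$. Also write
$$\partial_\phi\log W=R+iG,\qquad R=x\tilde R,\qquad\tilde R=\frac{-\sin2\phi}{1+x\cos2\phi},\qquad G=\frac{\sqrt{1-x^2}}{1+x\cos2\phi}.$$
These functions are evaluated at $x=x_*$ unless shown otherwise.

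For $|\xi|<1$ let $\phi^\xi$ solve (4). Then $\partial_\xi\phi_j^\xi=\frac12\tilde R(\phi_j^\xi,\xi)$. The empirical law of $\phi^\xi$ tends, locally uniformly in $\xi$, to the density proportional to $1+\xi\cos2\phi$. Under that density, direct integration and (5) give
$$\bar\alpha=\xi/2,\qquad\langle\alpha^2\rangle=\tfrac12,\qquad x_*=\xi,\qquad\langle\log(1+\alpha)\rangle=\xi-\log2,\tag6$$
and $e^{2h}\to e/2$ as $\xi\to-1$. Fix $\xi_1\in(2/3,1)$ such that $e^{2h}>4/3$ at $\xi=-\xi_1$.

The *tube* is the set of $\phi$ with $D=\|\phi-\phi^\xi\|\le\delta_0$ for some $\xi\in[-\xi_1,0]$. Below, $c$ and $C$ may depend on $\varepsilon$ and $\xi_1$, but not on $\delta_0$ once it is small.

**Lemma 8.** For small $\delta_0$ and large $L$, the following hold uniformly in the tube.

(a) $|x_*-\xi|\le CD+o(1)$, $K\asymp1$ and $h\asymp x_*^2\asymp\bar\alpha^2$. The signs of $x_*$ and $\bar\alpha$ agree.

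(b) $F=(1+o(1))\,e^{2Lh}\,(\pi LK(1-x_*^2))^{-1/2}$.

(c) $\|R\|\asymp|x_*|$. For real $\eta,\eta_1,\eta_2$ and $J=\eta_1G+\eta_2\partial_xG$, we have $\|J\|\asymp|\eta_1|+|\eta_2|$ and
$$|\langle(R+\eta\partial_xR)J\rangle|\le(CD+o(1))(|x_*|+|\eta|)\|J\|.$$

(d) Until the limit flow first leaves the tube, $\tan\psi\le C\sqrt L$ and $\Gamma=Lh+O(\log L)$. Moreover
$$\phi_j'=X(\phi_j)+O(L^{-1}\sec\psi),\qquad X=R+\eta\partial_xR+J,$$
for some $J$ as in (c) and some $|\eta|\le CL^{-1/2}(\tan\psi+o(1))$. The complex measure $P=\overline{\hat u}V\mu/\gamma$ satisfies, for smooth real $\chi$,
$$\operatorname{Re}P(\chi)=\chi(x_*)+\eta\chi'(x_*)+O_\chi(L^{-1/2}).$$

*Proof.* The average of a Lipschitz function of the angles is within $CD+o(1)$ of its mean under the limiting density.

(a) We have $g''\le-\langle\alpha^2\rangle/8\le-c$ and $|g'(\xi)|\le CD+o(1)$. This locates $x_*$ and keeps it away from $\pm1$. The remaining claims follow from $g(0)=0$ and $g'(0)=\bar\alpha/2$.

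(b) Apply the opening remark to $\log\max(1+\alpha,\varepsilon')$ for a small fixed $\varepsilon'$, and then take $\delta_0$ small. By (6), $\rho\prod_{k\ne j}(1+\alpha_k)\le e^{-cL}$ for all $j$. So the atom is exponentially negligible in $V$ and $\partial_jV$. Laplace's method now gives (b). It also shows that $\sqrt L(x-x_*)$ has bounded moments and mean $o(1)$ under $P_0=|V|^2\mu/F$.

(c) The functions $G$ and $\partial_xG$ are linearly independent and even in $\phi$. The functions $\tilde R$ and $\partial_xR$ are odd and nonzero. The limiting density is even and bounded below, so the opening remark gives the claims.

(d) Removing one term from $Lg$ changes its value and slope at $x_*$ by $O(1)$, and leaves its second derivative at most $-cL$. Thus $|\partial_jV(x)|\le Ce^{Lh-cL(x-x_*)^2}$ on $[-1,1]$. In particular $H=\frac12\log F$ has $|\nabla H|^2\le CL$. By (3),
$$(\log\cos\psi)'=\kappa\tan^2\psi+|\phi'|^2-\nabla H\cdot\phi'\ge\tan^2\psi-\tfrac14|\nabla H|^2 .$$
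Since $\psi(0^+)=0$, this bounds $\tan\psi$. The estimate for $\Gamma$ follows from (b).

Decompose $\hat u$ along $V$ and its orthogonal complement. This gives $P=P_0+\tan\psi\;\bar zV\mu/\sqrt F$ for a unit vector $z$. Put $\eta=\operatorname{Re}P(x-x_*)$. Cauchy–Schwarz gives the bound on $\eta$, and also $\int(x-x_*)^2d|P|\le CL^{-1}\sec\psi$.

Up to an exponentially small error, $\phi_j'$ is the real part of $\int(R+iG)(\phi_j,x)\,dP$ over a small fixed neighborhood of $x_*$. First-order Taylor expansion at $x_*$, with $\operatorname{Re}P(1)=1$, gives both displays. ∎

### B.3 Leaving the initialization

**Lemma 9.** Fix $\varepsilon_0>0$. There is $C_0$ such that the following holds for every small $\delta>0$ and all large $L$ with $|\bar\alpha^0|\ge\varepsilon_0/\sqrt L$. The limit flow reaches $h=\delta^2$. Until then $\bar\alpha$ keeps its sign and $\|\phi-\phi^0\|\le C_0\delta$.

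*Proof.* Consider the flow while $\|\phi-\phi^0\|\le\delta_1\le\delta_0$. By (3), $F(\phi)\ge\gamma^2\ge F(\phi^0)$. Lemma 8(b) then gives
$$Lh\ge Lh(\phi^0)-C\delta_1-o(1).$$
Choose $\delta_1$ small in terms of $\varepsilon_0$. Then $Lh\ge c\varepsilon_0^2$, so $|x_*|\ge c\varepsilon_0/\sqrt L$ and the sign is preserved.

By Lemma 8(c,d),
$$c|x_*|\le\|R+J\|\le\|\phi'\|+CL^{-1/2}\tan\psi+o(L^{-1/2}).$$
The last term can be absorbed on the left, so (3) gives $\Gamma'/L\ge ch$.

Put $Y=(\Gamma-\Gamma(0^+)+1)/L$. Lemma 8(b) gives $Y\le h+C/L\le C_1h$, with $C_1$ depending on $\varepsilon_0$. Hence $Y'\ge c_1Y$, and
$$\int\|\phi'\|\,ds\le\int\sqrt{Y'}\,ds\le\int\frac{Y'}{\sqrt{c_1Y}}\,ds\le C_0\sqrt h .$$
If $C_0\delta<\delta_1$, the flow cannot leave the ball before $h=\delta^2$. It reaches that level because $Y$ grows exponentially. ∎

### B.4 Following the Kepler curve

The terms $\eta\partial_xR$ and $J$ arise because the output layer lags behind the filters. The bounds so far allow them to be as large as $R$. We show that they are negligible.

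**Lemma 10.** For all large $L$ with $\bar\alpha^0\le-\varepsilon_0/\sqrt L$, the limit flow reaches a state with $\bar\alpha<-1/3$ and $\gamma^2>2(4/3)^L$.

*Proof.* Fix a small $\delta$ and restart the clock when $h=\delta^2$. Set
$$\xi(s)=2\int_0^sx_*,\qquad D(s)=\|\phi(s)-\phi^{\xi(s)}\|,$$
so $D(0)\le C_0\delta$. Stop at the first time $s_L$ at which $\xi=-\xi_1$ or $D=\delta_0$. Since $\Gamma$ increases, $h\ge\delta^2-o(1)$ until then. Thus $x_*\le-c\delta$ and $s_L\le C/\delta$.

We claim that $\limsup D(s_L)\le CC_0\delta$. For small $\delta$ this forces $\xi(s_L)=-\xi_1$. The lemma then follows from (6), the choice of $\xi_1$ and Lemma 8(d). It suffices to prove the claim along a further subsequence of any subsequence.

*Step 1: a limit.* By (3), $\int\|\phi'\|^2ds\le C$. By Lemma 8, $\eta$ is bounded and the coefficients of $J$ are bounded in $L^2(ds)$. Also $x_*$ is equicontinuous, being Lipschitz in $\phi$. Pass to a subsequence along which:

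- $s_L$ converges and $x_*$ converges uniformly;
- $\eta$ and the coefficients of $J$ converge weakly in $L^2$;
- the empirical law of the pairs $(\phi_j^0,\phi_j(0))$ converges.

The flow maps of $\phi'=X(\phi)$ are equicontinuous in time and in the starting point. Any limit of them solves the equation with the limiting coefficients, which has unique solutions. So the empirical law of the paths converges to the law of a random solution of that equation.

From now on all symbols refer to this limit, and $\langle\cdot\rangle$ is expectation. Lemma 8(a,c) holds without the $o(1)$ terms. Differentiating $h=g(x_*)$ and $g'(x_*)=0$ in time gives
$$h'=\langle RX\rangle,\qquad Kx_*'=\langle X\,\partial_xR\rangle.\tag7$$

*Step 2: energy.* By (3), the convergence $\Gamma/L\to h$ and weak lower semicontinuity, $\int\|X\|^2\le\int h'$ on every interval. So $\langle X(X-R)\rangle\le0$ almost everywhere. By (7) this reads
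$$K\eta x_*'+\|J\|^2+\langle(R+\eta\partial_xR)J\rangle\le0.\tag8$$

*Step 3: positivity.* At finite $L$, the spectrum of the output layer defines a positive measure $Q_s=|u(x)|^2\mu/r^2$ of mass at most one. Since $u'=r^2V/(|u|\gamma)$, we have $Q(\chi)'=2\operatorname{Re}P(\chi)-2Q(\chi)$. By Lemma 8(d), a further subsequence converges to positive measures of mass at most one satisfying
$$Q(\chi)'=2\chi(x_*)+2\eta\chi'(x_*)-2Q(\chi).$$
Use the moving test function $\chi_s(x)=a\tanh((x-x_*(s))/a)$, which is bounded by $a$. On every interval this gives
$$\int\big(2\eta-x_*'\,Q_s(\partial_x\chi_s)\big)\,ds=O(a).$$
Letting $a\to0$ yields $2\eta=x_*'\,Q_s(\{x_*\})$ almost everywhere. Since $0\le Q_s(\{x_*\})\le1$, we obtain
$$\eta x_*'\ge2\eta^2.\tag9$$

*Step 4: stability.* Combining (8), (9) and Lemma 8(c),
$$2K\eta^2+\|J\|^2\le CD(|x_*|+|\eta|)\|J\|.$$
For small $\delta_0$ this gives $|\eta|+\|J\|\le CD|x_*|$. The comparison path $\phi^{\xi(s)}$ has velocity $x_*\tilde R(\phi^\xi,\xi)$, and $|x_*-\xi|\le CD$. Therefore
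$$D'\le|x_*|\,\|\tilde R(\phi,x_*)-\tilde R(\phi^\xi,\xi)\|+CD|x_*|\le C|x_*|D.$$
Since $\int|x_*|\le1/2$, Gronwall's inequality gives $D\le CC_0\delta$. The convergence is uniform in time, so the claim follows. ∎

### B.5 Completing the proof

We now return to finite $d$. For fixed $L$ and $\phi^0$, each statement below holds with probability tending to one as $d\to\infty$. Strict inequalities reached by the limit flow are also reached in training, and $\gamma$ never decreases. Since $F<2^L$ at $\alpha=(-1,\dots,-1)$, reaching $\gamma^2>2^L$ implies Avg.

Suppose $\rho\ge(2+\varepsilon)^L$. Initially $\gamma^2\ge\rho\prod_j(1+\alpha_j^0)\ge e^{cL}$ and $\bar\alpha=o(1)$. Lemma 7 gives Avg.

Suppose $\rho\le(2-\varepsilon)^L$ and $\bar\alpha^0\le-\varepsilon_0/\sqrt L$. On the surface $\bar\alpha=-1/3$, (1) gives
$$F\le(4/3)^L+\rho(2/3)^L\le2(4/3)^L.$$
After the state of Lemma 10, training cannot cross this surface. The outcome is Diff.

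Suppose $\rho\le(2-\varepsilon)^L$ and $\bar\alpha^0\ge\varepsilon_0/\sqrt L$. By Lemmas 9 and 8(d), training reaches $\Gamma>\delta^2L/2$ with $\bar\alpha>0$. To end in Diff it must later visit the set where $\bar\alpha=0$, $\Gamma\ge\delta^2L/2$ and $\kappa$ lies in a fixed compact interval. When $M^TM=T_\rho$, Lemma 7 shows that every state in this compact set leads to $\gamma^2>2^L$. By continuity the same holds for nearby states and nearby matrices. The outcome is Avg.

By the central limit theorem, each of the last two cases has limiting probability $\frac12-O(\varepsilon_0)$. Let $\varepsilon_0\to0$. ∎

## C Proof of Lemma 3

We use Segner's lemma, the inductive step in Descartes' rule of signs. It states that multiplying a nonzero real polynomial by $a-bz$, with $ab>0$, adds at least one sign change to its coefficients, zeros being ignored.

We claim that a maximal interval of $\Omega$ of length $p$, containing $m'$ points of $\operatorname{supp}\Lambda$, carries at least $p-m'+1$ runs of constant sign. At $t=0$ we have $p=m'$, so the claim holds. One convolution lengthens each interval by one and adds at least one run. The lengthened intervals are still disjoint. Joining two that have become adjacent loses at most one run, which preserves the claim.

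Each interval therefore has at least $(p-m')/2$ runs of each sign. Summing over intervals gives the result. ∎

## D Proof of Theorem 4

By Lemma 1, the limiting margin at $l>L$ is a positive multiple of $\sum_{|q|\le L}a_qN_{l+q}$, where $a$ is $v$ convolved with its reversal. The empirical law of these windows of counts tends to that of independent Poisson$(\rho)$ variables.

On Avg every $a_q$ is positive. The margin is then positive unless the window is empty, which gives the error $\frac12e^{-(2L+1)\rho}$.

On Diff, apply Lemma 3 with $t=2L$. The error is within $m/(2d)+O(L/d)$ of $\frac12$, where $m$ is the number of observed positions. Since $m/d\to1-e^{-\rho}\le\rho$, this gives the lower bound and the first term of the minimum.

Also on Diff, $a$ tends to a positive multiple of $a_q^\circ=(-1)^q\binom{2L}{L+q}$. Let $Y=\sum_qa_q^\circ N_q$ with independent Poisson$(\rho)$ counts. The error lies between $\Pr(Y<0)-o(1)$ and $\Pr(Y\le0)+o(1)$. We have $\mathbb EY=0$. Splitting each count into many i.i.d. parts and applying the Berry–Esseen theorem, both probabilities differ from $\frac12$ by at most
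$$\frac{C\max_q|a_q^\circ|}{\sqrt\rho\,|a^\circ|}=\frac{C\binom{2L}L}{\sqrt{\rho\binom{4L}{2L}}}\le\frac{C'}{(\rho\sqrt L)^{1/2}}.$$
The minimum of the two bounds is $O(L^{-1/6})$, uniformly in $\rho$. Theorem 2 now gives the expected error. ∎

## E Proof of Proposition 5

Let $a=2\rho/(2\rho+1)$. By (1),
$$F=(\rho+\tfrac12)(\alpha_1+a)(\alpha_2+a)+\text{const}.$$
Suppose $\alpha_1^0,\alpha_2^0<-a$. In the limit flow, $\gamma^2$ then starts strictly above the value of $F$ on the lines $\alpha_j=-a$. For large $d$, training enters the same quadrant with the same strict inequality and cannot leave it. The outcome is Diff. This initialization has probability $(\arccos(a)/\pi)^2$. ∎

## F Proof of Theorem 6

Now $N$ is the indicator of the set $S$ of observed positions, and $m=|S|$. A scalar multiple of $A_N^TA_N$ tends to $T_{\rho'}$ with $\rho'=e^\rho-1\le1.7^L$. The proofs of Lemma 1 and Theorem 2 used the data only through this limit. So X-hinge training ends in Diff with probability tending to $\frac12$. We work on that event with $L$ fixed. Constants may depend on $L,\rho,\tau$, and $o(1)$ refers to convergence in probability as $b\to0$ and then $d\to\infty$.

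*Step 1: the initial phase.* Rescale all layers by $d^{-1/(2L+2)}$, so that $\beta_l=\sqrt d\sum_qv_qu_{l-q}$. This only rescales time. Write $\Theta=(u,w)$ and
$$E(\Theta)=\frac1m\sum_{l\in S}(1-\beta_l)_+ .$$
While all training margins are below one, the flow is that of X-hinge. In this phase $u-u(0)$ lies in the range of $A_N$, and $A_N^TA_N\succeq cdI$. Hence $|\beta_l|\le Cr^{L+1}+o(1)$.

Choose a constant $r_0$ with $Cr_0^{L+1}<1-\tau$, and restart the clock at $r=r_0$. By homogeneity, as $b\to0$ the direction of this state tends to the X-hinge limit. After flipping signs of layers, which does not affect the margins,
$$w_j=\tfrac{r_0}{\sqrt2}(1,-1)+o(1),\qquad u=r_0\frac{A_Nv^\circ}{|A_Nv^\circ|}+o(1),\tag{10}$$
where $v^\circ$ is the composite of $L$ copies of $(1,-1)/\sqrt2$.

From here on $E\le1-c$. Since $|u|^2-r^2=o(1)$ is conserved, $r\ge r_1$ for a constant $r_1>0$. Also $\int|\dot\Theta|^2\le1$, so $\Theta$ is bounded on bounded time intervals.

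*Step 2: the filters keep their direction.* Cut $[d]$ into blocks whose length tends to infinity slowly. The blocks can be matched so that, outside $o(d)$ positions, each carries the reversal of its partner's pattern. This gives a permutation $\sigma$ such that, for all but $o(d)$ positions $l$,
$$\sigma(l+q)=\sigma(l)-q,\qquad N_{\sigma(l+q)}=N_{l+q}\qquad(|q|\le2L).$$
Define an orthogonal map $\mathcal R$ by replacing $u_l$ with $(-1)^Lu_{\sigma(l)-L}$, indices modulo $d$, and $w_j$ with $(-w_{j,1},-w_{j,0})$.

At the positions above, $\beta_l(\mathcal R\Theta)=\beta_{\sigma(l)}(\Theta)$. Cauchy–Schwarz on the other positions gives $E\circ\mathcal R-E=o(1)$ uniformly on balls. Since $v_q^\circ=(-1)^Lv_{L-q}^\circ$, the map $\mathcal R$ also fixes the state (10) up to $o(1)$.

The loss is a convex Lipschitz function of $\beta/\sqrt d$. On each ball, the second derivative of $\beta/\sqrt d$ in $\Theta$ is bounded independently of $d$. Thus every subgradient $\zeta$ at $\Theta$ satisfies
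$$E(\tilde\Theta)\ge E(\Theta)+\zeta\cdot(\tilde\Theta-\Theta)-C|\tilde\Theta-\Theta|^2 .$$
The path $\mathcal R\Theta$ is the subgradient flow of $E\circ\mathcal R^{-1}$. Adding the inequalities for the two losses gives
$$\tfrac d{dt}|\Theta-\mathcal R\Theta|^2\le C|\Theta-\mathcal R\Theta|^2+o(1).$$
Hence $w_j=\frac r{\sqrt2}(1,-1)+o(1)$ on every bounded time interval.

*Step 3: training stops in bounded time.* Split $S$ into clusters at gaps longer than $L$. For a large constant $B$, at most a fraction $\tau/2$ of $S$ lies in clusters of diameter above $B$.

On the interval spanned by each remaining cluster, solve the triangular system $\sqrt d\sum_qv_q^\circ u_{l-q}^\circ=2r_1^{-L}$. Set $u^\circ=0$ elsewhere. The entries of $u^\circ$ are $O(d^{-1/2})$, and $E(u^\circ,w)\le\tau/2$ by Step 2. Convexity in $u$ gives $\frac d{dt}|u-u^\circ|^2\le-\tau$ while $E>\tau$. This bounds the stopping time by a constant.

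*Step 4: the error.* Integrating the equation for $u$ from (10) gives
$$u=d^{-1/2}A_\Lambda v^\circ+o(1),$$
where $\Lambda_l\in[c,C]$ on $S$ and $\Lambda_l=0$ elsewhere. So the margins are within $o(\sqrt d)$, in Euclidean norm, of $r^La*\Lambda$, where $a$ is $v^\circ$ convolved with its reversal.

Let $\Omega$ be the set of positions within distance $L$ of $S$. Apply Lemma 3 to the restriction of $\Lambda$ to each block of a fixed length $B'$. There are finitely many supports, and the nonzero values range over a compact set. So the guaranteed number of negative entries can all be taken below $-c_{B'}$, for some $c_{B'}>0$. Restriction changes only $O(L)$ entries per block. Letting $d\to\infty$ and then $B'\to\infty$, at least $(|\Omega|-m)/2-o(d)$ margins in $\Omega$ are negative.

Margins outside $\Omega$ involve only coordinates of $u$ that neither move nor affect training. Given the rest of the trajectory, their signs are fair coins with finite-range dependence. Half of them are negative, up to $o(d)$. The error is therefore at least
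$$\frac{|\Omega|-m}{2d}+\frac{d-|\Omega|}{2d}-o(1)=\tfrac12e^{-\rho}-o(1).\qquad∎$$
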